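\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newcommand{\PP}{{\sf P}}
\newcommand{\EE}{{\sf E}}
\newcommand{\AST}{{\rm AST}}
\newcommand{\cl}{{\rm cl}}

\title{Predicting the behavior of hash tables \\
from a vanishing fraction of the keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hong, Birget and Man used collision counts to bound the average search time
of a particular user of a hash table with chaining. We show that under open
addressing the search time can be predicted before the table is built. The
keys are independent samples from an unknown distribution, their probe
sequences are arbitrary, and each key takes the first free slot of its
sequence. For a table with $n$ slots, and a user whose access pattern has
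collision probability $O(1/n)$, a sample of $o(n)$ keys determines the
average search time, truncated at any fixed number of probes, to any fixed
accuracy. If the average insertion cost is bounded, then $O(n/\log n)$ keys
suffice and the error has a gaussian tail; this sample size is optimal, even
for linear probing. As a tool, we extend Good--Toulmin extrapolation to all
set functions whose increments are bounded and locally computable.
\end{abstract}


\section{Introduction}

A hash table with {\it open addressing} has slots $1,\ldots,n$, each of which
holds at most one key. Every key in a finite key space $U$ has a {\it probe
sequence}, or {\it list}, of distinct slots. A key is inserted into the first
free slot of its list, and is discarded if there is no such slot. Linear
probing, quadratic probing and double hashing are examples. In this paper the
lists are fixed and arbitrary, and may have any length from $0$ to $n$.

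We use the probabilistic model of Hong, Birget and Man \cite{HBM}. The
inserted keys $x_1,\ldots,x_m$, where $m\le n$, are independent, and they have
a common distribution $q$ on $U$. As in \cite{HBM}, keys are counted with
multiplicities, so a repeated key needs a new slot. We write $Y_t$ for the set
of occupied slots after $t$ insertions. The following fact is used throughout.

\begin{pro}\label{mono}
Let $A$ and $A'$ be the occupied sets of two tables. Insert the same key into
both, but allow the first table to discard it. Then $|A\setminus A'|$ does not
increase.
\end{pro}
Indeed, suppose the key takes slot $i$ in the first table, and $i$ stays free
in the second. Then in the second table the key took an earlier slot of its
list, and that slot was in $A\setminus A'$. In particular, replacing one of
the keys changes $Y_m$ in at most two slots.

\bigskip

\noindent {\bf Notation} ``$\AST_d(Y)$'': \
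A {\it user} is a probability distribution on search keys, which may differ
from $q$. If $Y$ is the occupied set, the {\it search time} of a key is one
plus the length of the longest initial part of its list that lies in $Y$. This
is the cost of an unsuccessful search, and an upper bound on the cost of a
successful one. We let $\AST_d(Y)$ be the user's average of
$\min\{\mbox{search time},d\}$. The numbers $\AST_1,\AST_2,\ldots$ determine
the distribution of the search time. The user's {\it access pattern} is the
vector $v$ for which $d\,v_i$ is the probability that $i$ is among the first
$d$ slots of the list. Norms are euclidean and logarithms are natural.

\bigskip

For hashing with chaining, the basic parameter is the collision probability
$\|p\|^2$, where $p_i$ is the probability that a key hashes to slot $i$.
Goldreich and Ron \cite{GR} showed that about $\sqrt n$ keys suffice to
estimate it. In \cite{HBM} this estimator is shown to have a gaussian tail
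when the load factor $L=m/n$ exceeds $9$, and an upper bound on a user's
average search time is deduced. For open addressing, Aldous \cite{Al} analyzed
linear probing under a given nonuniform distribution. Mitzenmacher and Vadhan
\cite{MV} showed that a function drawn at random from a universal family
behaves almost ideally on keys with enough entropy. We ask how a {\it fixed}
hashing scheme will perform on keys from an {\it unknown} distribution, and how
many keys one must see to find out.

We obtain three results. (1) Every local statistic of a set can be
extrapolated from a sample by a logarithmic factor. (2) For tables with
bounded average insertion cost, the number of keys needed to predict $\AST_d$
is of order $n/\log n$. (3) For arbitrary tables, $o(n)$ keys suffice. In (2)
and (3) we assume that $\|v\|^2=O(1/n)$ and that $d$ is fixed. We count
samples only, and make no claim about running time.

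\bigskip

\noindent {\bf Extrapolation of local statistics}

\medskip

\noindent
When every list has length one, predicting $|Y_m|$ is the unseen species
problem of Good and Toulmin \cite{GT}. Its solution is known; see also
Valiant and Valiant \cite{VV}.

\begin{thm} {\rm (Orlitsky, Suresh and Wu \cite{OSW}).} \
For fixed $\epsilon>0$, the number of distinct values among $m$ independent
samples from any distribution can be predicted, with expected error at most
$\epsilon m$, from $O(m/\log m)$ of the samples. For small $\epsilon$ this
order is optimal.
\end{thm}
That result treats each slot separately. Klusowski and Wu \cite{KW} extended
its method to the number of components of a chordal graph, using an identity
for clique counts. In open addressing the keys displace one another, and we
need a more general principle.

Let $X$ be a set with $m$ elements. A real function $f$ on the subsets of $X$
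is {\it $D$-local} if for every $e\in X$ there is a randomized procedure with
the following properties. Given $T\subseteq X\setminus\{e\}$, it asks
adaptively whether various elements belong to $T$, and it never receives more
than $D$ answers ``yes''. Its output lies in $[-1,1]$ and has expectation
$f(T\cup\{e\})-f(T)$. The number of answers ``no'' is not limited. For
example, the number of distinct hash values is $1$-local.

Let $S\subseteq X$ contain each element independently with probability $\rho$.
Put $c_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}f(B)$, let ${\rm Poi}(r)$ be a
Poisson variable with mean $r$, and define
\[
\hat f(S)=f(\emptyset)+\sum_{\emptyset\ne A\subseteq S}
c_A\,\rho^{-|A|}\;\PP\{{\rm Poi}(r)>D+|A|\}.
\]
This uses only the values of $f$ on subsets of $S$. The Poisson damping is
taken from \cite{OSW}.

\begin{thm}\label{local}
Let $f$ be $D$-local, $0<\rho\le\frac12$, $0<\epsilon<1$, and
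$r=4\log(3\cdot4^D/\epsilon)$. Then for all $s>0$,
\[
\PP\left\{|\hat f(S)-f(X)|\le\epsilon m+s\,e^{r/\rho}\sqrt m\right\}
\ \ge\ 1-2e^{-2s^2}.
\]
\end{thm}

\begin{cor}\label{logm}
If $\rho=4r/\log m\le\frac12$, the error is at most $\epsilon m+s\,m^{3/4}$
with probability at least $1-2e^{-2s^2}$. The expected sample size is
$O\big((D+\log\frac2\epsilon)\,m/\log m\big)$.
\end{cor}

\medskip

\noindent {\bf The search time for a particular user}

\medskip

\noindent
A {\it predictor} knows $n$, $m$, the lists and the user, but not $q$. It
receives independent keys with distribution $q$; these may be the first keys
that are inserted. The {\it insertion cost} is the total number of probes used
to insert $x_1,\ldots,x_m$.

\begin{thm}\label{bounded}
For all $c,d$ and $\epsilon>0$ there is a constant $C$ such that the following
holds for all large $n$. If $\|v\|^2\le c/n$, there is a predictor $\hat A$
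that uses at most $Cn/\log n$ keys and satisfies, for all $s>0$,
\[
\PP\left\{|\hat A-\AST_d(Y_m)|\le\epsilon+s\,n^{-1/4}\right\}
\ \ge\ 1-3e^{-s^2}
\]
for every $q$ whose expected insertion cost is at most $cn$.
\end{thm}
The condition on $q$ holds automatically if all lists have length at most $c$.
No bound on $\|p\|$ is needed. The next theorem shows that the sample size is
optimal. Thus open addressing is much harder to predict than the collision
probability.

\begin{thm}\label{lower}
Fix $0<L<1$. Consider linear probing with $m=\lfloor Ln\rfloor$, and a user
whose first probe is uniform. There are $\epsilon,c,c'>0$ such that, for all
large $n$, every predictor of $\AST_3(Y_m)$ that uses at most $c'n/\log n$ keys
has expected error at least $\epsilon$ for some $q$ with $\|p\|^2\le2/n$ and
expected insertion cost at most $cn$.
\end{thm}

Our main theorem makes no assumption on the lists or on $q$. The table is then
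no longer local: a typical key may run over any number of occupied slots, and
most of them were filled by keys that the predictor never sees.

\begin{thm}\label{main}
For all $c,d$, $\epsilon>0$ and $\rho>0$ there is $n_0$ such that the following
holds for $n\ge n_0$, $m\le n$, and every system of lists. If
$\|v\|^2\le c/n$, there is a predictor $\hat A$ that uses at most $\rho n$ keys
and satisfies, for every $q$,
\[
\PP\left\{|\hat A-\AST_d(Y_m)|\le\epsilon\right\}\ \ge\ 1-\epsilon .
\]
\end{thm}

\medskip

\noindent {\bf Example 1}

\smallskip

Let $X$ be the edge set of any multigraph with $m$ edges on a known vertex
set. Let $2f(T)$ be the number of components with at most
$k=\lceil1/\epsilon\rceil$ edges in the spanning subgraph with edge set $T$.
To find the effect of a new edge, explore from each endpoint, stopping when
$k+1$ edges have been found. So $f$ is $(2k+2)$-local, and at most
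$\epsilon m$ components are left uncounted. By Corollary \ref{logm}, the
number of components can be estimated within $O(\epsilon m)$ from
$O(m/(\epsilon\log m))$ random edges, whatever the degrees and the cycles are.
The same holds for the number of components that are trees. In cuckoo hashing
with two hash functions the keys are edges on the $n$ slots, and the number of
keys that can be stored is $n$ minus the number of trees. Hence this number
can be predicted too.

\bigskip

\noindent {\bf Example 2}

\smallskip

Suppose that $n$ agents arrive with independent preference lists over $n$
objects, drawn from an unknown distribution, and that each takes the best
acceptable object that remains. This is serial dictatorship, or greedy online
matching. For a user who probes one uniformly chosen slot we have
$\AST_2(Y)=1+|Y|/n$. So, by Theorem \ref{main}, the lists of the first $o(n)$
agents predict the size of the final matching within $o(n)$. Methods that
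learn prices from an initial sample, such as \cite{DH}, need large capacities.
Here every object has a single copy.

\bigskip

The rest of the paper proves these four theorems.


\section{Proofs}

We use McDiarmid's inequality \cite{Mc}: if a function of $m$ independent
variables changes by at most $b$ when one variable is changed, then it deviates
from its mean by more than $sb\sqrt m$ with probability at most $2e^{-2s^2}$.

\subsection{A deviation bound for local statistics: Proof of Theorem
\ref{local}}

The proof is an analytic continuation in the sampling rate. For sums over
single symbols, complex analysis was used in a related way by Polyanskiy and Wu
\cite{PW}. We may assume that $f(\emptyset)=0$. For $S\subseteq X$ and complex
$\zeta$ let
\[
G_S(\zeta)=\sum_{A\subseteq S}c_A\,\zeta^{|A|}
=\sum_{T\subseteq S}\zeta^{|T|}(1-\zeta)^{|S\setminus T|}f(T).
\]

\begin{lem}\label{incr}
If $e\notin S$ and ${\rm Re}\,z>\frac12$, then
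\[
|G_{S\cup\{e\}}(1/z)-G_S(1/z)|\ \le\
\frac1{|z|}\left(\frac{2|z|}{2\,{\rm Re}\,z-1}\right)^D.
\]
\end{lem}
{\bf Proof.} \ With $\zeta=1/z$, the difference is
\[
\zeta\sum_{T\subseteq S}\zeta^{|T|}(1-\zeta)^{|S\setminus T|}
\big(f(T\cup\{e\})-f(T)\big).
\]
By averaging, it is enough to bound this expression with the increment of $f$
replaced by the output of a deterministic decision tree. We may assume that the
tree asks only about elements of $S$, and never repeats a question. A leaf
reached by $k$ answers ``yes'' and $j$ answers ``no'' contributes its output
times $\zeta^k(1-\zeta)^j$ to the sum. Put $a=1-|1-\zeta|$. Then
\[
|\zeta|\ \ge\ a\ \ge\ \frac{1-|1-\zeta|^2}2
=\frac{2\,{\rm Re}\,z-1}{2|z|^2}>0 .
\]
Since $k\le D$, we have $|\zeta|^k|1-\zeta|^j\le(|\zeta|/a)^Da^k(1-a)^j$. The
numbers $a^k(1-a)^j$ add up to $1$ over the leaves, and the lemma follows.
\ \ \ $\Box$

\bigskip

\noindent {\bf Proof of Theorem \ref{local}.} \ Let
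$Q(z)=e^{r(z-1)}/(2\pi i\,z^{D+1}(z-1))$. The residues at $1$ and $0$ give
$\int_{{\rm Re}\,z=1/\rho}z^{-k}Q(z)\,dz=\PP\{{\rm Poi}(r)>D+k\}$. Hence
\[
\hat f(S)=\int_{{\rm Re}\,z=1/\rho}G_S\Big(\frac1{\rho z}\Big)\,Q(z)\,dz .
\]
On this line $|z-1|\ge1$ and $\int|z|^{-2}|dz|=\pi\rho$. By Lemma \ref{incr},
applied at $\rho z$, adding an element to $S$ changes $\hat f(S)$ by at most
$\frac12(2\rho)^De^{r/\rho}\le e^{r/\rho}$. So McDiarmid's inequality gives
the stated tail around the mean.

To find the mean, note that $\EE\,G_S(\zeta)=G_X(\rho\zeta)$. Thus
$\EE\hat f(S)$ is the integral of $G_X(1/z)Q(z)$ over the same line. By Lemma
\ref{incr}, $|G_X(1/z)|\le m\,4^D|z|^{D-1}$ for ${\rm Re}\,z\ge\frac34$. We may
therefore move the line to ${\rm Re}\,z=\frac34$. The pole at $z=1$
contributes $G_X(1)=f(X)$. On the new line $|z-1|\ge\frac14$ and
$\int|z|^{-2}|dz|=\frac43\pi$, so the remaining integral has absolute value at
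most $\frac83\,m\,4^De^{-r/4}\le\epsilon m$. \ \ \ $\Box$


\subsection{Tables with short lists: Proof of Theorem \ref{bounded}}

We begin with two reductions, which will also serve for Theorem \ref{main}.

First, the slots with $v_i>M/n$ have total $v$-mass at most $c/M$. Assign time
$1$ to every search that has such a slot among its first $d$ slots. This
changes $\AST_d$ by at most $d^2c/M$, which is at most $\epsilon/4$ for a
suitable constant $M$. From now on $\AST$ denotes the modified average. Each
slot matters to the remaining searches with probability at most $dM/n$, so
\begin{equation}\label{lip}
|\AST(Y)-\AST(Y')|\ \le\ d^2M\,|Y\triangle Y'|/n .
\end{equation}
By Proposition \ref{mono} and McDiarmid's inequality, $\AST(Y_m)$ is within any
fixed distance of its mean, except with probability $e^{-\Omega(n)}$. So it is
enough to predict the mean. Constants below may depend on $d$ and $M$.

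Second, we may assume that $m=n$. Insert $n$ keys, each of which has
distribution $q$ with probability $m/n$ and has an empty list otherwise. The
predictor can simulate such keys, and by (\ref{lip}) the mean changes by
$O(n^{-1/2})$.

\medskip

Fix integers $\ell$ and $N$. Divide the times $1,\ldots,n$ into consecutive
{\it periods} of length $w=\lceil n/N\rceil$, the last of which may be shorter.
For large $n$ there are $N$ periods, each of length at least $n/(2N)$. In a
{\it short table}, key number $t$ uses a list of at most $\ell$ slots, which is
a known function of $x_t$ and of the period of $t$. Let $a_t$ be the slot that
it takes, with $a_t=\bot$ if it is discarded.

We simulate a short table locally, using the argument of Nguyen and Onak
\cite{NO} for greedy algorithms in random order. Fix $\Delta$ and $R$, and let
$T$ be a set of times. The {\it degree} of a slot is the number of $t\in T$
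whose list contains it. Delete the slots of degree greater than $\Delta$ from
all lists. Join two times in $T$ if their pruned lists meet; this graph has
degrees at most $\ell\Delta$. For $t\in T$, let $\tilde a_t(T)$ be the slot
that key $t$ takes if only the keys within distance $R$ of $t$ are inserted,
in their order and with their pruned lists.

\begin{lem}\label{sim}
For all $\gamma>0$, $\ell$ and $N$ there are $\Delta$ and $R$ such that, except
with probability $e^{-\Omega(n)}$, we have $\tilde a_t(\{1,\ldots,n\})=a_t$ for
all but $\gamma n$ values of $t$. The bound is uniform in $q$ and in the lists.
\end{lem}
{\bf Proof.} \ At most $\ell n/\Delta$ slots are deleted. Insert all keys with
their pruned lists, and regard the deleted slots as occupied from the start.
By Proposition \ref{mono}, the occupied set of this pruned table always
contains that of the short table, with an excess of at most $\ell n/\Delta$
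slots.

If key $t$ has different outcomes in the two tables, then $a_t$ lies in the
excess when the key arrives. So either $a_t$ was deleted, or it has been in
the excess since a key $t'<t$ took it in the pruned table. For $\delta>0$, at
most $\ell n/(\Delta\delta)$ slots stay in the excess for more than $\delta n$
steps. At most $\ell n/\Delta_0$ slots have degree greater than $\Delta_0$.
Let $V_1$ count the slots of degree at most $\Delta_0$ that are listed by two
keys whose times differ by at most $\delta n$.

The outcome of key $t$ in the pruned table depends only on the keys that can
be reached from $t$ along paths with decreasing times. Let $V_2$ count the
times at which a decreasing path with $R+1$ edges starts. The number of errors
is then at most
\[
\frac{\ell n}\Delta\Big(1+\frac1\delta\Big)+\frac{\ell n}{\Delta_0}+V_1+V_2 .
\]
Given the multiset of keys in each period, the orders within the periods are
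uniform and independent. Hence $\EE V_1=O(N\Delta_0^2\,\delta n)$. A given path
with $j$ vertices, $j_k$ of them in period $k$, is decreasing with probability
at most $1/(j_1!\cdots j_N!)\le N^j/j!$. Hence
$\EE V_2\le n(\ell\Delta N)^{R+2}/(R+2)!$. Choose $\Delta_0$, $\delta$,
$\Delta$, $R$ in this order, so that the displayed bound has mean at most
$\gamma n/2$. Replacing one key changes $V_1+V_2$ by a bounded amount, so
McDiarmid's inequality completes the proof. \ \ \ $\Box$

\bigskip

A {\it statistic} of a short table is a random variable $\Phi$ of one of two
kinds. It is either a known constant plus $\sum_tg_t(x_t,a_t)$, with known
functions $|g_t|\le1$, or it is $n\,\AST(A\cup\{a_1,\ldots,a_n\})$ for a known
set $A$. (The value $\bot$ is always omitted from sets of slots.)

\begin{lem}\label{short}
For all $\gamma>0$, $\ell$ and $N$ there is $C\ge1$ such that the following
holds for all large $n$ and $1/\log n\le\rho\le\frac12$. Every statistic
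satisfies $\PP\{|\Phi-\EE\Phi|>\gamma n\}\le e^{-n/C}$. It also has an
estimator $\hat\Phi$, computed from $\lceil2\rho n\rceil$ keys, such that for
all $s>0$
\[
\PP\left\{|\hat\Phi-\EE\Phi|>\gamma n+s\,e^{C/\rho}\sqrt n\right\}
\ \le\ 2e^{-s^2}+e^{-\rho n/C}.
\]
\end{lem}
{\bf Proof.} \ Define $f(T)$ like $\Phi$, using only the times $t\in T$ and
putting $\tilde a_t(T)$ in place of $a_t$. We claim that, for fixed keys, $f/b$
is $D$-local for some constants $b$ and $D$.

To examine a slot, ask about the times whose lists contain it, and stop after
$\Delta+1$ answers ``yes''. A bounded number of examinations determines any
$\tilde a_t(T)$, and also whether a given slot is one of the $\tilde a_t(T)$.
Adding a time to $T$ changes at most $\ell\Delta$ other pruned lists. It can
change $\tilde a_t$ only within distance $R$ of these lists or of the new one.
So the changes are bounded in number and can all be found by a bounded number
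of examinations. This proves the claim for the first kind of statistic. For
the second kind, the searches that are affected by the changed slots have
total probability $O(1/n)$. Draw one of them, compute its old and new
truncated times, and output the difference multiplied by $n$ times that total
probability. This proves the claim.

Let $X=\{1,\ldots,n\}$. By Lemma \ref{sim} and (\ref{lip}), we can choose
$\Delta$ and $R$ so that $|f(X)-\Phi|\le\gamma n/5$ except with probability
$e^{-\Omega(n)}$. Both variables have range $O(n)$, so their means differ by at
most $\gamma n/4$. Replacing a key amounts to one deletion and one insertion,
so $f(X)$ has bounded differences. It is therefore within $\gamma n/4$ of its
mean, except with probability $e^{-\Omega(n)}$. This gives the first
assertion.

For the second, draw $S\subseteq X$ at rate $\rho$, and use the sample keys as
the keys $x_t$, $t\in S$. There are enough of them, except with probability
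$e^{-\rho n/3}$. They determine $f$ on the subsets of $S$. Now apply Theorem
\ref{local} to $f/b$, conditionally on all the keys, with
$\epsilon=\gamma/(4b)$. \ \ \ $\Box$

\bigskip

\noindent {\bf Proof of Theorem \ref{bounded}.} \ Before making the second
reduction, cut every list after $\ell$ slots. By Proposition \ref{mono}, the
occupied set of the resulting table is always a subset of the real one. A key
that is discarded there, but is stored in the real table, therefore needs more
than $\ell$ probes in the real table. So the expected difference between the
two final sets is at most $cn/\ell$. By (\ref{lip}), a large constant $\ell$
makes the change in $\EE\,\AST$ at most $\epsilon/4$.

Apply Lemma \ref{short} with $N=1$, $\gamma=\epsilon/4$ and $\rho=4C/\log n$,
so that $e^{C/\rho}=n^{1/4}$. Let $\hat A$ be the point of $[1,d]$ nearest to
$\hat\Phi/n$. The stated error is exceeded with probability at most
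$2e^{-s^2}+e^{-\Omega(n/\log n)}$. Only $s\le d\,n^{1/4}$ matters, and then
the last term is at most $e^{-s^2}$ for large $n$. \ \ \ $\Box$


\subsection{A lower bound for linear probing: Proof of Theorem \ref{lower}}

We use moment matching, as in \cite{VV}, \cite{WY}. The choice of nodes
adapts \v Spalek's dual polynomial \cite{Sp}.

\begin{lem}\label{moments}
There are $A\ge1$ and $g>0$, depending only on $L$, such that for each $K\ge3$
there are random variables $\lambda^{(0)},\lambda^{(1)}$ in $[0,AK^2]$ with
mean $1$, second moment at most $\frac32$, the same first $K$ moments, and
$\EE e^{-L\lambda^{(0)}}-\EE e^{-L\lambda^{(1)}}\ge g$.
\end{lem}
{\bf Proof.} \ Take the nodes $1,4,\ldots,K^2$ and $2,3,5$. For a node $y$ let
$b_y=\prod_{y'\ne y}y'/(y'-y)$, with the product over the other nodes. By
Lagrange interpolation, the signed measure $\delta_0-\sum_yb_y\delta_y$
annihilates all polynomials of degree at most $K$. We have
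\[
\prod_{i\le K,\ i\ne j}\frac{i^2}{|i^2-j^2|}
=\frac{2\,(K!)^2}{(K-j)!\,(K+j)!}\le2,
\]
so the three extra nodes give $|b_{j^2}|=O(j^{-6})$. The numbers $b_2,b_3,b_5$
are bounded, because the corresponding infinite products converge. Hence
$\sum_y|b_y|y^2=O(1)$.

Normalize the positive and negative parts of the signed measure. This gives
variables $\xi^{(0)}$ and $\xi^{(1)}$ with the same first $K$ moments, bounded
second moments, $\xi^{(1)}\ge1$, and $\PP\{\xi^{(0)}=0\}\ge g_0$ for an absolute
constant $g_0>0$. Choose $A\ge1$ with $e^{-LA}\le g_0/2$. Let $\lambda^{(j)}$
equal $A\xi^{(j)}$ with a small constant probability $\alpha$, and otherwise
equal the constant in $[0,1]$ that makes the mean $1$. Then $g=\alpha g_0/2$
works. \ \ \ $\Box$

\bigskip

\noindent {\bf Proof of Theorem \ref{lower}.} \ Let $K=\lceil2\log_2n\rceil$
and $\rho=1/(4eAK)$. Under prior $j$, let $\lambda_1,\ldots,\lambda_n$ be
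independent copies of $\lambda^{(j)}$, and let $p_i=\lambda_i/\sum_k\lambda_k$.

Give the predictor ${\rm Poi}(\rho\lambda_i)$ keys that hash to $i$, for each
$i$, in random order. With probability $1-o(1)$ this supplies at least
$\rho n/2$ independent keys. Expand the Poisson probabilities in powers of
$\lambda_i$. The terms of degree at most $K$ have the same mean under both
priors, so the two laws of a single count have $\ell_1$ distance at most
\[
\sum_{k>K}\frac{(2\rho AK^2)^k}{k!}\ \le\ \sum_{k>K}2^{-k}\ \le\ n^{-2}.
\]
We may assume that the prediction lies in $[1,3]$. If it uses at most
$\rho n/2$ keys, then its means under the two priors differ by $o(1)$.

On the other hand, $\AST_3(Y_m)$ is a constant, depending on $m$ and $n$, plus
the fraction of slots $i$ such that $i$ and $i+1$ are both empty. Slots $1$
and $2$ are both empty exactly when no key hashes to $2$ and slot $1$ is empty
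in the table with slot $2$ removed. Under either prior the slots are
exchangeable, so this event has probability
\[
\EE(1-p_2)^m\cdot\Big(1-\frac m{n-1}\Big)
=(1-L)\,\EE e^{-L\lambda^{(j)}}+o(1).
\]
Therefore, under one of the priors, the expected error is at least
$(1-L)g/2-o(1)$.

It remains to check the conditions on $q$. By Chebyshev's inequality,
$\|p\|^2\le2/n$ with probability $1-o(1)$. Fix $L<L'<1$. Except with
probability $o(n^{-2})$, the $m$ keys can be embedded in a collection with
$k_i={\rm Poi}(L'\lambda_i)$ keys hashed to each slot $i$. The number of keys
that are pushed past slot $i$ is then at most
$\max_{0\le h<n}\sum_{j<h}(k_{i-j}-1)$, with indices modulo $n$. Under the
prior the $k_i$ are independent and identically distributed. By Kingman's
bound for a random walk with negative drift \cite{Ki}, the maximum has mean at
most ${\rm Var}(k_1)/(2(1-L'))=O(1)$. So the prior mean of the insertion cost
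is $O(n)$. For large $c$, the distributions that violate one of the two
conditions have prior probability at most $(1-L)g/10$. Removing them leaves an
expected error of at least $(1-L)g/4$. \ \ \ $\Box$


\subsection{Arbitrary probe sequences: Proof of Theorem \ref{main}}

The predictor will guess a schedule of times after which slots may be regarded
as occupied. Skipping these slots, and keeping only the first few of the
others, turns the table into a short table. The guess is then tested by a
condition of Hall's type, which says that enough keys come by to fill the
slots that were declared occupied. Lemma \ref{short} lets us test
exponentially many guesses at once.

Fix a small $\gamma>0$, and assume that $\rho\le\frac12$. We will use at most
$5\rho n$ keys, which is enough since $\rho$ is arbitrary. Extend the keys to
an infinite sequence $x_1,x_2,\ldots$\,. Let $\tau_i$ be the time at which slot
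$i$ is filled in the real table, or $\infty$ if it never is.

The construction has five positive integer parameters: $N$, $1/\eta$, $\ell$,
$\theta$ and $1/\beta$. Put $w=\lceil n/N\rceil$ and $u=5w$. The predictor
uses three independent samples $W_1,W_2,W_3$, of sizes $\lceil\beta n\rceil$,
$\lceil\rho n\rceil$ and $\lceil2\rho n\rceil$.

\bigskip

\noindent {\bf Schedules and models.} \ For each $k\ge1$ with $kw\le n$, choose
a set $A_k$ that is a union of initial parts of the lists of the keys in $W_1$.
Let $\sigma_i$ be the least $kw$ with $i\in A_k$, or $\infty$ if there is none.
Any $\sigma$ obtained in this way is a {\it schedule}. A set $A_k$ is
determined by the numbers of new slots that the keys of $W_1$ contribute in
turn. So there are at most $\binom{n+|W_1|}{|W_1|}^N$ schedules.

Given $\sigma$ and a set $E$ of slots, call slot $i$ {\it open at time $t$} if
$\sigma_i\ge t$ and $i\notin E$. The {\it model} is the short table in which
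key $t$ uses the first $\ell$ slots of its list that are open at time $t$. Let
\[
O_t=E\cup\{i:\sigma_i\le t\}\cup\{a_1,\ldots,a_t\}.
\]
If $a_t\ne\bot$, then all slots before $a_t$ in the full list of $x_t$ lie in
$O_{t-1}$.

There are too many sets $E$ to try them all. We select one for each $\sigma$
by means of a theorem on committee selection.

\begin{thm}\label{JMW} {\rm (Jiang, Munagala and Wang \cite{JMW}).} \
Suppose that each of finitely many voters has a utility function on the
subsets of a finite set, nondecreasing under inclusion. For each $k\ge1$ there
is a set $E$ with $|E|\le k$ such that, for every set $E'$, the fraction of
voters who strictly prefer $E'$ to $E$ is at most $32|E'|/k$.
\end{thm}
Our voters are the pairs $(x,t)$ with $x\in W_2$ and $1\le t\le n$. The utility
of $E$ for $(x,t)$ is the position, in the list of $x$, of the $\ell$-th slot
that is open at time $t$; it is $\infty$ if there is no such slot. Unless
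stated otherwise, $E=E(\sigma)$ is the set given by Theorem \ref{JMW} with
$k=\lfloor\eta n\rfloor$.

\bigskip

\noindent {\bf The test.} \ Key $t$ {\it settles} if $a_t\ne\bot$ and
$\sigma_{a_t}>t+u$. The slot $a_t$ is then called {\it settled}; all other
slots are {\it unsettled}.

For $0\le h<\ell$, the $h$-th {\it segment} of a pair $(x,t)$ consists of the
slots $i$ in the list of $x$ that satisfy $t-u\le\sigma_i<t$ and are preceded
by exactly $h$ slots open at time $t$. Key $t$ {\it passes} slot $i$ if $i$
lies in a segment of $(x_t,t)$ and $a_t$ does not precede $i$; this includes
the case $a_t=\bot$. Then all slots before $i$ in the list lie in $O_{t-1}$.
A key that passes one slot of one of its segments passes the whole segment.

Segments depend on $t$ only through its period. So the keys of $W_2$ give a
family of at most $\ell Nn$ segments, counted with multiplicities. For a set
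$F$ of slots, consider the members of this family that are disjoint from $F$.
Let $\cl(F)$ be the set of slots that lie in at most $\theta$ of them. Call $F$
{\it small} if $|F|\le\ell Nn/\theta$. Then
\begin{equation}\label{finger}
\mbox{every set $B$ has a small subset $F$ with $B\subseteq\cl(F)$.}
\end{equation}
To see this, start with $F=\emptyset$ and keep adding a slot of
$B\setminus\cl(F)$. Each added slot meets more than $\theta$ new segments.
This is the fingerprint argument of Kleitman and Winston \cite{KlW}. For small
$F$ define
\begin{align*}
H(F)={}&\#\{i\in\cl(F):\sigma_i<\infty,\ i\mbox{ is unsettled}\}\\
&-\#\{t\le n:\mbox{key $t$ passes a slot of $F$ and does not settle}\}.
\end{align*}

For fixed $W_1$, $W_2$ and $\sigma$, the variables $H(F)$, $|O_n|$ and
$n\,\AST(O_n)$ are statistics of a short table. Apply Lemma \ref{short} with
$\gamma/2$, and with $s$ of order $\sqrt n$. Each of these variables, and its
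estimate from $W_3$, is within $\gamma n$ of its mean except with probability
$e^{-c_0n}$. Here $c_0>0$ does not depend on $\theta$ or $\beta$.

Call the parameters {\it admissible} if $N\ge\gamma^{-2}$, $\eta\le\gamma$,
$\beta\le\rho$, and the bounds above allow at most $e^{c_0n/2}$ pairs
$(\sigma,F)$ for all large $n$. The last condition holds whenever $\theta$ and
$1/\beta$ are large enough in terms of the other parameters.

The next lemma shows that a model that passes the test cannot run ahead of the
real table.

\begin{lem}\label{sound}
Fix admissible parameters, $W_1$, $W_2$ and a schedule. For large $n$, the
model can be coupled with the real table so that
\[
\EE|O_n\setminus Y_n|\ \le\ \EE\max_FH(F)+O(\gamma n).
\]
\end{lem}
{\bf Proof.} \ For an integer $s\ge0$ let
$V_s=\{i:\sigma_i<\infty,\ |\tau_i-s-\sigma_i|\le u\}$. A slot lies in at most
$2u+1$ of these sets. So we can fix $s\le\gamma n$ with
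$\EE|V_s|\le(2u+1)/\gamma=O(\gamma n)$. Let key $t$ of the model be the real
key $x_{t+s}$. This does not change the law of the model.

For $i\in O_n$ let $o_i$ be the least $t\ge0$ with $i\in O_t$, and call $i$
{\it late} if $o_i<\tau_i-s$. Call $t\in\{1,\ldots,n\}$ {\it useful} if
$x_{t+s}$ fills a late slot in the real table. Then
\begin{equation}\label{late}
|O_n\setminus Y_{n+s}|=\#\{\mbox{late slots}\}-\#\{\mbox{useful times}\}.
\end{equation}
If $x_{t+s}$ really fills a slot of $O_{t-1}$, then $t$ is useful.

Suppose that key $t$ settles in a late slot $i$. Since $i$ is still free in the
real table after time $t+s$, the key really fills a slot before $i$ in its
list. That slot lies in $O_{t-1}$. So the number of settled late slots is at
most the number of useful times at which a key settles.

An unsettled late slot $i\notin E$ has $\sigma_i<\infty$ and
$o_i\ge\sigma_i-u$. So it lies in $V_s$ or in
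\[
B=\{i:\sigma_i<\infty,\ i\mbox{ is unsettled},\ \tau_i-s>\sigma_i+u\}.
\]
Choose $F\subseteq B$ by (\ref{finger}). If key $t$ passes $i\in F$, then
$t\le\sigma_i+u<\tau_i-s$. So again the key really fills a slot before $i$, and
$t$ is useful. Hence $|B|$ is at most $H(F)$ plus the number of useful times at
which the key does not settle.

Now (\ref{late}) gives $|O_n\setminus Y_{n+s}|\le|E|+|V_s|+H(F)$. Since
$|Y_{n+s}\setminus Y_n|\le s$, the lemma follows. \ \ \ $\Box$

\bigskip

Conversely, some model passes the test and keeps up with the real table.

\begin{lem}\label{complete}
There is a finite set of admissible parameter choices with the following
property. For all large $n$, all lists and all $q$, one of these choices is
such that, with probability at least $1-\gamma$, some schedule satisfies
\[
\max_FH(F)\le\gamma n\qquad\mbox{and}\qquad|Y_n\setminus O_n|\le\gamma n .
\]
Here the model and the real table receive the same keys $x_1,\ldots,x_n$,
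independent of $W_1$ and $W_2$, and the schedule may depend on these keys.
\end{lem}
{\bf Proof.} \ Enumerate the admissible choices. If the lemma fails, there is a
sequence of instances with $n\to\infty$ such that none of the first $j$ choices
works for the $j$-th instance. We will find one choice that works for all
large members of a subsequence, which is a contradiction.

\medskip

\noindent {\bf (1) Slow and fast pairs.} \ A key $x$ {\it reaches} slot $i$ at
time $t$ if $i$ is in its list and all earlier slots of the list lie in
$Y_{t-1}$. Let $\pi(x,t)$ be the first slot of its list outside $Y_{t-1}$, or
$\bot$. Put
\[
\lambda_i(t)=n\,q\{x:x\mbox{ reaches $i$ at time }t\}.
\]
This is nondecreasing in $t$. If $i\notin Y_{t-1}$, then key $t$ fills $i$
with conditional probability $\lambda_i(t)/n$. Let $\kappa_i(K)$ be the first
$t\le n$ with $\lambda_i(t)>K$, or $n+1$ if there is none. Let $\nu$ be the
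product of $q$ and the counting measure on $\{1,\ldots,n\}$. Pass to a
subsequence along which the limits
\begin{align*}
\varphi(K)&=\lim n^{-1}\,\EE\,\nu\{(x,t):\pi(x,t)\ne\bot,\
\lambda_{\pi(x,t)}(t)\le K\},\\
\psi(K)&=\lim n^{-2}\,\EE\sum_i\kappa_i(K)
\end{align*}
exist for all positive integers $K$. Both functions are nondecreasing and
bounded, so they have limits $\varphi(\infty)$ and $\psi(\infty)$.

We choose the five parameters and four auxiliary integers in the order
\[
K_0,\quad K_1,\quad N,\quad1/\eta,\quad K_2,\quad\ell,\quad\theta,\quad
1/\beta,\quad K_3,
\]
each sufficiently large in terms of $\gamma$, $\rho$ and its predecessors. Such
a choice is admissible. A nonnegative random variable $V$ is {\it negligible}
if $\limsup\EE V/n$ can be made arbitrarily small in this way. By Markov's
inequality, it is enough to find a schedule for which $\max_FH(F)$ and
$|Y_n\setminus O_n|$ are negligible. (Note that $H(\emptyset)\ge0$.)

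A pair $(x,t)$ is {\it void} if $\pi(x,t)=\bot$. If $\pi(x,t)=i$, the pair is
{\it slow} when $\lambda_i(t)\le K_1$, and {\it fast} when $\lambda_i(t)>K_3$.
The remaining pairs have expected $\nu$-mass at most
$(\varphi(\infty)-\varphi(K_1)+o(1))n$, so their mass is negligible.

\medskip

\noindent {\bf (2) Three ways of counting.} \ For a set $P$ of pairs, let
$\#P$ be the number of $t\le n$ with $(x_t,t)\in P$. Define $\nu_2$ like $\nu$,
with the empirical distribution of $W_2$ in place of $q$.

Suppose that membership of $(x,t)$ in $P$ is determined by $x$, $t$,
$x_1,\ldots,x_{t-1}$, $W_1$ and $W_2$. Then Azuma's inequality gives
$\PP\{|\#P-\nu(P)|>an\}\le2e^{-a^2n/2}$. If $P$ is determined by the inserted
keys and $W_1$, then Hoeffding's inequality gives
$\PP\{|\nu_2(P)-\nu(P)|>an\}\le2e^{-2a^2\rho n}$.

Our sets $P$ will be indexed by a schedule, a small set $F$, and at most two
arbitrary sets of at most $\eta n$ slots, one of which plays the role of $E$.
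There are at most $e^{\delta n}$ such indices, where $\delta$ becomes
arbitrarily small with $\eta$, $\ell N/\theta$ and $N\beta\log(e/\beta)$. By
the union bound, the maximum of each of the two errors over all indices is
negligible. We may therefore substitute indices that depend on all the keys
and samples. We refer to this as {\it transfer}.

\medskip

\noindent {\bf (3) The schedule.} \ For each key in $W_1$, take the longest
initial part of its list that lies in $Y_{kw}$. Let $A_k$ be the union of these
parts. The resulting schedule satisfies $\sigma_i\ge\tau_i$ for all $i$. By
Proposition \ref{mono},
\begin{equation}\label{excess}
|O_t\setminus Y_t|\le|E|\le\eta n\qquad\mbox{for all }t\le n.
\end{equation}

Call slot $i$ {\it missed} if $\kappa_i(K_3)\le n-2w$ and
$\sigma_i>\kappa_i(K_3)+2w$. From time $\kappa_i(K_3)$ on, the slot stays free
for $w$ more steps with probability at most $e^{-K_3/N}$. With probability at
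least $1-e^{-\beta K_3}$, some key of $W_1$ reaches it at time
$\kappa_i(K_3)$. So it is missed with probability at most
$e^{-K_3/N}+e^{-\beta K_3}$. Let
\[
E^*=\{i:\kappa_i(K_2)\le n-3w,\ \sigma_i>\kappa_i(K_2)+3w\}.
\]
A slot of $E^*$ is missed, or it has $\kappa_i(K_3)-\kappa_i(K_2)>w$. The
expected number of slots of the second kind is at most
$N(\psi(\infty)-\psi(K_2)+o(1))n$. Hence $|E^*|/\eta$ is negligible.

Call a pair $(x,t)$ with $t>u$ {\it long} if at least $\ell$ of the slots that
$x$ reaches at time $t-u$ are open at time $t$. Suppose first that openness is
defined with $E^*$ in place of $E$. An open slot $i$ then has
$\lambda_i(t-u)\le K_2$, since otherwise $\sigma_i\le t-u+3w<t$. A random key
reaches at most $K_2$ such slots on average, so the long pairs have mass at
most $K_2n/\ell$. A pair that is long for $E$, but not for $E^*$, strictly
prefers $E^*$ to $E$. By Theorem \ref{JMW}, the pairs with this preference have
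$\nu_2$-mass $O(|E^*|/\eta)$. If $|E^*|\le\eta n$ we can transfer this bound to
$\nu$, and otherwise it is trivial for $\nu$. So the long pairs have
negligible $\nu$-mass.

\medskip

\noindent {\bf (4) Regular keys.} \ Key $t\le n$ is {\it regular} if $t>u$ and:
\begin{itemize}
\item[(a)] $(x_t,t)$ is slow, fast or void, and it is not long;
\item[(b)] if $(x_t,t)$ is slow, then $\pi(x_t,t-u)=\pi(x_t,t)\notin O_{t-1}$;
\item[(c)] if $(x_t,t-u)$ is fast, then $(x_t,t)$ is fast;
\item[(d)] if $(x_t,t)$ is fast, then $\sigma_{\pi(x_t,t)}\le t+2w$.
\end{itemize}
We call key $t$ slow or fast when $(x_t,t)$ is. We claim that the number $I$ of
irregular keys is negligible. For (a) this follows from steps (1) and (3), by
transfer. A key that violates (d) fills a missed slot or has $t>n-2w$.

For (b) and (c), fix a slot $i$. The times $t\le n$ with $i\notin Y_{t-1}$ and
$\lambda_i(t)\le K_1$ form an initial interval. If $(x,t)$ is slow with
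$\pi(x,t)=i$, then so is $(x,t+u)$, unless $t$ is among the last $u$ times of
that interval. Summed over $i$, these exceptional pairs have mass at most
$K_1u$. The shift in time preserves mass. Hence, apart from a set of mass at
most $K_1u$, every slow pair $(x,t)$ is the shift of a slow pair $(x,t-u)$ with
the same slot. Also, a void pair stays void at later times. So the pairs that
are void at $t$, but not at $t-u$, have mass at most $u$. Finally, by
(\ref{excess}), the slow pairs with $\pi(x,t)\in O_{t-1}$ have mass at most
$K_1\eta n$. These masses are negligible, and transfer proves the claim.

None of these bounds involves $K_0$. So $K_0^2I$ is negligible as well.

\medskip

\noindent {\bf (5) The model keeps up.} \ A {\it hole} at time $t$ is a slot
$i\in Y_t\setminus O_t$ with $\sigma_i>\tau_i+2w$. The only slot that can
become a hole at time $t$ is $\pi(x_t,t)$. By (d), a regular key creates a hole
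only if it is slow.

Say that key $t$ {\it repairs} if $a_t$ precedes $\pi(x_t,t-u)$ in its list.
Then $\tau_{a_t}<t-u$ and $\sigma_{a_t}\ge t$, so the key removes a hole. By
(a) and (b), the real slot of a regular slow key is in its short list, and is
free in the model. So the key either takes that slot or repairs. In both cases
the number of holes does not grow. Consequently:
\begin{equation}\label{holes}
\begin{array}{l}
\mbox{there are never more than $I$ holes, and}\\
\mbox{at most $I$ regular fast keys repair.}
\end{array}
\end{equation}
Every slot of $Y_n\setminus O_n$ has $\sigma_i=\infty$, and so it is a hole.
Hence $|Y_n\setminus O_n|\le I$, which is negligible.

\medskip

\noindent {\bf (6) Which keys settle.} \ Let $Z$ be the set of unsettled slots
$i$ with $\sigma_i<\infty$ that are not filled by a regular fast key in the
real table. We show that $|Z|$ is negligible. All these slots have
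$\tau_i\le n$. At most $I$ of them are filled by irregular keys, and the others
by regular slow keys.

Few slow keys fill a slot with $\sigma_i\le\tau_i+n/K_0^2$. Indeed, the
expected number of slow keys with $\lambda_i(\tau_i)>K_0$ is at most
$(\varphi(\infty)-\varphi(K_0)+o(1))n$. The pairs with $\pi(x,t)=i$,
$\lambda_i(t)\le K_0$ and $\sigma_i-n/K_0^2\le t\le\sigma_i$ have total mass at
most $K_0(n/K_0^2+1)$, and transfer applies to them. Each remaining slot of $Z$
is, by (b), a hole from time $\tau_i$ to time $\sigma_i-u-1$. This is at least
$n/(2K_0^2)$ steps. By (\ref{holes}) there are at most $2K_0^2I$ such slots.
So $|Z|$ is negligible.

A regular slow key that does not settle takes its own real slot or a hole, and
in either case this slot is in $Z$. So all but a negligible number of regular
slow keys settle. On the other hand, consider the settled slots that are not
really filled by a regular slow key. At most $I$ are filled by irregular keys,
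and at most $\eta n$ lie outside $Y_n$. Each of the others is filled by a
regular fast key, so by (d) it lies in $O_t\setminus Y_t$ for at least $w$
steps. By (\ref{excess}) there are at most $N\eta n$ of these. The numbers of
settling keys and of settled slots are equal. Therefore the number of fast
keys that settle is negligible.

\medskip

\noindent {\bf (7) The model passes the test.} \ Let $\Pi$ be the set of fast
pairs $(x,t)$, with $t\le n-u$, such that $\pi(x,t)$ lies in a segment of
$(x,t+u)$. Let $\Pi_F$ consist of the pairs in $\Pi$ for which that segment
meets $F$. If key $t\le n-u$ is regular and fast, and $(x_t,t+u)$ is not long,
then $(x_t,t)\in\Pi$ by (d). So, by transfer, the fast pairs outside $\Pi$ are
negligible in all three ways of counting.

Let $P_i$ be the set of fast pairs with $\pi(x,t)=i$. Let $d_i$ be the number
of times $t\le n$ with $i\notin Y_{t-1}$ and $\lambda_i(t)>K_3$. Then
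$\EE d_i\le n/K_3$. Given the inserted keys, $\nu_2(P_i)$ is an average of
$|W_2|$ independent variables in $[0,d_i]$ with mean $\nu(P_i)$. Its variance
is at most $d_i\,\nu(P_i)/(\rho n)$. Since $\sum_i\nu(P_i)\le n$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{boot}
\EE\sum_i|\nu_2(P_i)-\nu(P_i)|\ \le\ \frac n{\sqrt{\rho K_3}} .
\end{equation}
If $i\in\cl(F)$, then at most $\theta$ members of $W_2$ contribute to
$\nu_2((P_i\cap\Pi)\setminus\Pi_F)$, each at most $d_i/(\rho n)$. Hence
\begin{equation}\label{spread}
\EE\max_F\sum_{i\in\cl(F)}\nu_2\big((P_i\cap\Pi)\setminus\Pi_F\big)
\ \le\ \frac{\theta n}{\rho K_3}.
\end{equation}
Write $\lesssim$ for an inequality that holds up to a negligible error,
uniformly in $F$. We obtain
\begin{align*}
\#\{i\in\cl(F)&:\sigma_i<\infty,\ i\mbox{ is unsettled}\}\\
&\lesssim\sum_{i\in\cl(F)}\#P_i
&&\mbox{since $|Z|$ is negligible,}\\
&\lesssim\sum_{i\in\cl(F)}\nu_2(P_i)
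&&\mbox{by transfer to $\nu$ and (\ref{boot}),}\\
&\lesssim\nu_2(\Pi_F)
&&\mbox{by (\ref{spread}),}\\
&\lesssim\#\{t\le n:(x_t,t-u)\in\Pi_F\}
&&\mbox{by transfer, twice.}
\end{align*}
Consider a regular key $t$ that is counted in the last line. It is fast, by
(c). Unless it repairs, it passes $\pi(x_t,t-u)$, and hence a slot of $F$ in
the same segment. By (\ref{holes}) and step (6), only a negligible number of
regular fast keys repair or settle. So $\max_FH(F)$ is negligible.
\ \ \ $\Box$

\bigskip

\noindent {\bf Proof of Theorem \ref{main}.} \ The predictor goes through the
finitely many parameter choices of Lemma \ref{complete}, and through all their
schedules. (Each $W_1$ is an initial part of one sample of $\lceil\rho n\rceil$
keys.) For each model it uses $W_3$ to estimate the means of $|O_n|$, of
$n\,\AST(O_n)$ and of every $H(F)$. It retains the models for which all the
estimates of $H(F)$ are at most $3\gamma n$. Among these it selects one with
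the largest estimate of $|O_n|$, and outputs its estimate of $\AST(O_n)$. If no
model is retained, it outputs $1$.

In what follows, means are taken with $W_1$, $W_2$ and the schedule fixed. By
admissibility, with probability $1-o(1)$ all the estimates are within
$\gamma n$ of the corresponding means. The same holds for the values of all
these statistics, and of $|Y_n|$, on an independent sequence of keys. So, by
Lemma \ref{complete}, with probability at least $1-\gamma-o(1)$ some model has
\[
\EE H(F)\le2\gamma n\ \mbox{ for all }F,\qquad
\EE|O_n|\ge\EE|Y_n|-3\gamma n,
\]
and is retained. The selected model then has $\EE H(F)\le4\gamma n$ for all
$F$, and $\EE|O_n|\ge\EE|Y_n|-5\gamma n$. By admissibility once more,
$\EE\max_FH(F)\le6\gamma n$ for large $n$. Under the coupling of Lemma
\ref{sound},
\[
\EE|O_n\triangle Y_n|=2\,\EE|O_n\setminus Y_n|+\EE|Y_n|-\EE|O_n|=O(\gamma n).
\]
By (\ref{lip}), the output is within $O(d^2M\gamma)$ of $\EE\,\AST(Y_n)$.
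Taking $\gamma$ small enough completes the proof. \ \ \ $\Box$

\bigskip

\noindent {\bf Remark.} \ The gaussian tail in Theorem \ref{local} is needed
for the proof of Theorem \ref{main}, because exponentially many pairs
$(\sigma,F)$ are tested on one sample. A polynomial tail, like the one in
\cite{GR}, would not be enough. The proof of Lemma \ref{complete} gives no
explicit $n_0$. We have not determined whether $O(n/\log n)$ keys suffice when
the average insertion cost is unbounded.


\end{document}
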